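# A Short Proof of Last-Iterate Convergence in General-Sum Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Yu and Chen (2024) that an EXP3 leader facing a UCB follower converges in the last iterate to its Stackelberg action. The proof treats each mistake of the follower as one corrupted reward. This removes the analysis of waiting times, allows arbitrary learning and exploration rates, and saves a logarithmic factor. We also show that their three companion last-iterate theorems are false as printed. For the one in which the follower manipulates an EXP3 leader, adding one confidence radius to the algorithm restores the claimed bounds.

## 1 Introduction

In security, taxation and pricing, one party often acts first and another reacts. When both learn from their own noisy rewards, the leader has to evaluate its actions while the follower's replies are still changing.

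Yu and Chen (2024, Theorem 2) show that two standard bandit algorithms overcome this difficulty. Let the follower run UCB, and let the leader run EXP3 with exploration rate $\alpha$ and learning rate $\eta$, both of order $T^{-1/3}$. In the notation of Sections 3 and 4, with probability at least $1-3\delta$,

$$
\mathbb P_T[a_T\ne a_{se}]\le\alpha+A\exp\left(-\Delta_2T^{2/3}+2\sqrt{2A\log\tfrac2\delta}\;T^{1/3}+\frac{C_1AB}{\Delta_1^2}\log\tfrac T\delta\,\log\tfrac1\delta\right).\tag{1}
$$

Their proof tracks the reply that the follower *would* give to each action in each round. A wrong reply is charged again and again until the leader next tries that action. The proof must therefore bound the longest wait between plays of an action and combine it with a count of the follower's mistakes.

We charge a mistake only when it is *played*. For the analysis, replace the leader's reward in each such round by the mean reward under the correct reply. The leader's cleaned rewards have fixed conditional means, whatever the follower does. Each replacement changes one EXP3 score by at most $\eta A/\alpha$, and UCB makes only logarithmically many mistakes. One martingale inequality then gives (1).

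Yu and Chen state four last-iterate theorems. We take (1) as the main one. The other three cannot be proved as printed, and Table 1 records what we establish for each.

| Their result | Algorithms | This paper |
|---|---|---|
| Theorem 2 | EXP3-UCB | Proved in a stronger form (Theorem 1) |
| Theorem 3 | UCBE-UCB | Refuted, and replaced by a bound on the number of bad rounds (Proposition 1) |
| Theorem 4 | EXP3-FMUCB | Refuted as printed (Proposition 2), and proved after a one-term repair (Theorem 2) |
| Theorem 5 | UCBE-FMUCB | Refuted (Proposition 1) |

*Table 1: The last-iterate theorems of Yu and Chen (2024).*

The whole proof of Theorem 1 is Appendix A.1. Its only outside input is Hoeffding's inequality.

## 2 Related Work

**Learning in Stackelberg games.** Bai et al. (2021) study this model with centralized sampling. Kao et al. (2022) treat decentralized players with a common reward, and Donahue et al. (2024) study both players' regret when rewards differ. Yu, Xu and Chen (2022) prove average-iterate convergence of an EXP3-UCB pair, also through waiting times. The closest work is Yu and Chen (2024), and we know of no other proof of (1).

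**Exponential weights and corrupted rewards.** Our tools are standard. EXP3 and the counting argument for UCB come from Auer et al. (2002a,b), and Lemma 1 is a form of Freedman's (1975) inequality. Controlling an EXP3 probability by concentrating a difference of scores appears in Seldin and Lugosi (2017). Comparing observed rewards with uncorrupted ones is the viewpoint of Lykouris et al. (2018) and Amir et al. (2020). Our contribution is to apply this comparison to the follower's mistakes.

**Last iterates of optimistic algorithms.** Liu et al. (2024) show, on deterministic two-armed instances, that optimistic algorithms can return to a bad arm very late. Our counterexample for UCBE is an instance of this phenomenon.

## 3 Preliminary

The leader has $A\ge2$ actions and the follower has $B$ actions. Fix a horizon $T\ge2$ and $\delta\in(0,1/3)$. Round $t$ runs as follows.

- The leader chooses $a_t$.
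- The follower replies with $b_t=\mathcal F_t(a_t)$, where the map $\mathcal F_t$ is determined by the earlier rounds.
- Rewards $(r_{l,t},r_{f,t})\in[0,1]^2$ are drawn afresh from a distribution attached to $(a_t,b_t)$, with means $\mu_l(a_t,b_t)$ and $\mu_f(a_t,b_t)$.

The leader sees $r_{l,t}$. The follower sees $r_{f,t}$ under **limited information** and both rewards under **noisy side information**. We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the rounds before $t$. Thus (1) is a high-probability statement about the leader's final mixed strategy. Ties are broken by a fixed rule, and a gap defined by an empty minimum equals $1$.

**The EXP3 leader.** Given $\alpha\in(0,1]$ and $\eta>0$, the leader draws $a_t$ from

$$
p_t(a)=(1-\alpha)\frac{e^{y_{t-1}(a)}}{\sum_{a'}e^{y_{t-1}(a')}}+\frac\alpha A,
\qquad
y_t(a)=\eta\sum_{\tau\le t}\frac{\mathbb I\{a_\tau=a\}}{p_\tau(a)}\,r_{l,\tau}.
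$$

**Confidence intervals.** Let $n_t(a,b)$ be the larger of $1$ and the number of plays of $(a,b)$ before round $t$. Let $\hat\mu_{l,t}$ and $\hat\mu_{f,t}$ be the empirical means, set to $0$ on unplayed pairs. For a parameter $L\ge1$, put $\beta_t(a,b)=\sqrt{2L/n_t(a,b)}$.

Apply Hoeffding's inequality to the first $n$ samples of each pair, for each $n\le T$. For either player $i\in\{l,f\}$, except with probability $2ABTe^{-4L}$,

$$
|\hat\mu_{i,t}(a,b)-\mu_i(a,b)|\le\beta_t(a,b)\qquad\text{for all }a,\ b\text{ and }t\le T.\tag{2}
$$

Unplayed pairs satisfy (2) because their radius exceeds $1$.

## 4 A myopic follower under limited information

### 4.1 The follower's algorithm

The UCB follower takes $L=\log(T/\delta)$ and chooses $b_t$ to maximize $\hat\mu_{f,t}(a_t,b)+\beta_t(a_t,b)$. As in Yu and Chen (2024), we assume that each best response $\mathcal F_{br}(a)=\arg\max_b\mu_f(a,b)$ is unique, and that so is the Stackelberg action $a_{se}=\arg\max_a\mu_l(a,\mathcal F_{br}(a))$. The two gaps are

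$$
\begin{aligned}
\Delta_1&=\min_a\min_{b\ne\mathcal F_{br}(a)}\big[\mu_f(a,\mathcal F_{br}(a))-\mu_f(a,b)\big],\\
\Delta_2&=\min_{a\ne a_{se}}\big[\mu_l(a_{se},\mathcal F_{br}(a_{se}))-\mu_l(a,\mathcal F_{br}(a))\big].
\end{aligned}
$$

### 4.2 Last-iterate convergence with an EXP3 leader

**Theorem 1** (Convergence of EXP3-UCB). *For every $\alpha\in(0,1]$ and $\eta>0$, with probability at least $1-2\delta$,*

$$
\mathbb P_T[a_T\ne a_{se}]\le\alpha+A\exp\left(-\eta\Delta_2T+2\eta\sqrt{\frac{AT}\alpha\log\frac A\delta}+\frac\eta\alpha\cdot\frac{20AB}{\Delta_1^2}\log\frac T\delta\right).
$$

See Appendix A.1 for the proof.

**Recovering (1).** Take $\eta=T^{-1/3}$ and $\alpha=\kappa T^{-1/3}\le1$ with $\kappa\ge1$. Comparing exponents term by term gives (1) with $C_1=20$ whenever $\log(A/\delta)\le2\kappa\log(2/\delta)$. The factor $\log(1/\delta)$ in (1) is not needed.

- The choice $\kappa=1$ works for all $\delta\le4/A$. This covers the range $\delta\le T^{-3}$ in which Yu and Chen carry out their proof (see their Lemma 2), since (1) is trivial when $A>T$.
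- The choice $\kappa=\max\{1,\log A\}$ works for every $\delta$, and still has $\alpha=O(T^{-1/3})$.

### 4.3 The UCBE leader

The second leader of Yu and Chen, UCBE, maximizes the index $\hat\mu_{l,t}(a)+\sqrt{S_0/n_t(a)}$. Here the mean and the count are defined as in Section 3, but over all plays of $a$. The bonus is $S_0=cB\varepsilon^{-3}\log(ABT/\delta)$, where $c$ is a constant and $\varepsilon$ is the least relevant gap.

Their Theorems 3 and 5 assert that, with probability $1-3\delta$, the last action is wrong with probability at most $\delta/T$, once $T/S_0$ exceeds a constant depending on the game. This fails, although the number of wrong actions against UCB can be bounded.

**Proposition 1** (Behavior of UCBE).

1. *There is a game with all gaps equal to $1$ such that, for every $c>0$, UCBE surely plays $a_T\ne a_{se}$ along a sequence of pairs $(T,\delta)$ with $T/S_0\to\infty$ and $\delta\to0$. The same holds with the action $a_{fm}$ of Section 5 in place of $a_{se}$.*
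2. *In every game, if the follower uses UCB and $S_0\ge20B\Delta_1^{-2}\log(T/\delta)$, then with probability at least $1-2\delta$ at most $5AS_0/\Delta_2^2$ rounds have $a_t\ne a_{se}$.*

See Appendix A.2 for the proof.

## 5 A manipulative follower under noisy side information

### 5.1 The manipulation strategy

We recall the setup of Yu and Chen. Let $\mathrm{wr}(a)=\arg\min_b\mu_l(a,b)$ be the reply that is worst for the leader, and define the margin

$$
g(a,b)=\mu_l(a,b)-\max_{a'\ne a}\mu_l(a',\mathrm{wr}(a')).
$$

The best manipulation pair $(a_{fm},b_{fm})$ maximizes $\mu_f$ among pairs of positive margin, and is assumed unique. Call its value $\mu_f^*$. The map $\mathcal F_{opt}$ sends $a_{fm}$ to $b_{fm}$ and every other $a$ to $\mathrm{wr}(a)$. The following gaps are assumed positive.

- $\Delta_3=g(a_{fm},b_{fm})$.
- $\Delta_4$ is the least positive value of $\mu_f^*-\mu_f(a,b)$.
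- $\Delta_5$ is the least value of $\mu_l(a,b)-\mu_l(a,\mathrm{wr}(a))$ with $b\ne\mathrm{wr}(a)$.
- $\Delta_6$ is the least value of $-g(a,b)$ over pairs $(a,b)\ne(a_{fm},b_{fm})$ with $\mu_f(a,b)\ge\mu_f^*$. We include equality, as their proof does.

Put $\varepsilon=\min\{\Delta_4,\Delta_5,\Delta_6\}$, $L=\log(ABT/\delta)$ and $\underline\mu_t=\hat\mu_{l,t}-\beta_t$. In round $t$, the algorithm **FMUCB⁺** does the following.

1. Call a pair $(a',b')$ *admissible* if
$$
\hat\mu_{l,t}(a',b')+\beta_t(a',b')>\max_{a\ne a'}\min_b\underline\mu_t(a,b).\tag{3}
$$
2. Choose as target an admissible pair $(a',b')$ maximizing $\hat\mu_{f,t}+\beta_t$.
3. Set $\mathcal F_t(a')=b'$, and $\mathcal F_t(a)=\arg\min_b\underline\mu_t(a,b)$ for $a\ne a'$.

A target exists, since every pair in a row maximizing $\min_b\underline\mu_t(a,b)$ is admissible. The printed algorithm FMUCB differs only in omitting $\beta_t(a',b')$ from (3).

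### 5.2 Last-iterate convergence

Let $T_{f,w}$ be the number of rounds with $\mathcal F_t\ne\mathcal F_{opt}$.

**Theorem 2** (Convergence of EXP3-FMUCB⁺). *For every $\alpha\in(0,1]$ and $\eta>0$, with probability at least $1-3\delta$, we have $T_{f,w}\le70A^2BL/(\alpha\varepsilon^2)$ and*

$$
\mathbb P_T[a_T\ne a_{fm}]\le\alpha+A\exp\left(-\eta\Delta_3T+2\eta\sqrt{\frac{AT}\alpha\log\frac A\delta}+\frac\eta\alpha\cdot\frac{216A^2BL}{\varepsilon^2}\right).
$$

With the parameters of Section 4.2, these imply both bounds in Theorem 4 of Yu and Chen, again without the factor $\log(1/\delta)$. Some repair is necessary, because an unlucky start can make FMUCB abandon the best pair for good.

**Proposition 2** (Failure of the printed FMUCB). *There is a fixed game with positive gaps in which, for $\alpha=\Theta(T^{-1/3})$, $\delta=T^{-3}$ and all large $T$, EXP3-FMUCB has $T_{f,w}=\Omega(T^{2/3})$ with probability greater than $3\delta$.*

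Their Theorem 4 would give $O(T^{1/3}\log^2T)$ here. Both proofs are in Appendix B.

## 6 Conclusion

Last-iterate convergence of EXP3-UCB follows from two facts: the follower makes few mistakes, and each mistake has a bounded effect on the leader's scores. The second fact does not depend on the follower's algorithm, so it also applies to a follower that learns to manipulate.

## A Proofs for Section 4

### A.1 Proof for Theorem 1

**Lemma 1** (Freedman). *Let $X_1,\dots,X_n\in[-1,1]$ be adapted, and fix $s,z>0$. With probability at least $1-e^{-z}$,*

$$
\sum_tX_t\le\sum_t\mathbb E_t\Big[X_t+\frac s2X_t^2\Big]+\Big(1+\frac1s\Big)z.
$$

*Proof.* Let $\lambda=s/(1+s)$. For $|x|\le1$,

$$
e^{\lambda x}\le1+\lambda x+\frac{x^2}2\sum_{k\ge2}\lambda^k=1+\lambda\Big(x+\frac s2x^2\Big).
$$

Hence $\exp\big(\lambda\sum_t(X_t-\mathbb E_t[X_t+\frac s2X_t^2])\big)$ has mean at most $1$. Apply Markov's inequality. ∎

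Put $\gamma=\alpha/A$ and $u_t(a)=\gamma\,\mathbb I\{a_t=a\}/p_t(a)$. Then $0\le u_t(a)\le\mathbb I\{a_t=a\}$ and $\mathbb E_tu_t(a)=\gamma$.

**Lemma 2** (Cleaning the leader's rewards). *Fix a response map $\mathcal F$ and write $\mu(a)=\mu_l(a,\mathcal F(a))$. Suppose that $\mu(a)\le\mu(a^*)-\Delta$ for all $a\ne a^*$. Let $z=\log(A/\delta)$ and*

$$
W=\max_a\sum_{t\le T}u_t(a)\,\mathbb I\{b_t\ne\mathcal F(a)\}.
$$

*Against any follower, with probability at least $1-\delta$,*

$$
\mathbb P_T[a_T\ne a^*]\le\alpha+A\exp\left(-\eta\Delta T+2\eta\sqrt{Tz/\gamma}+\frac\eta\gamma(2W+z+1)\right).
$$

*Proof.* Define the cleaned reward by $\rho_t=r_{l,t}$ if $b_t=\mathcal F(a_t)$, and $\rho_t=\mu(a_t)$ otherwise. In both cases its mean, given the past and $(a_t,b_t)$, is $\mu(a_t)$. So for $a\ne a^*$, the variables $X_t=(u_t(a)-u_t(a^*))\rho_t$ satisfy

$$
|X_t|\le1,\qquad\mathbb E_tX_t\le-\gamma\Delta,\qquad\mathbb E_tX_t^2\le\mathbb E_t[u_t(a)+u_t(a^*)]=2\gamma.
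$$

Restoring the true rewards changes $\sum_tX_t$ by at most $2W$. Apply Lemma 1 with $s=\sqrt{z/(\gamma T)}$ and take a union bound over $a$. With probability at least $1-\delta$, every $a\ne a^*$ satisfies

$$
\frac\gamma\eta\big(y_{T-1}(a)-y_{T-1}(a^*)\big)\le\sum_{t<T}X_t+2W\le-\gamma\Delta(T-1)+2\sqrt{\gamma Tz}+z+2W.
$$

The claim follows from $\gamma\Delta\le1$ and $p_T(a)\le\alpha/A+e^{y_{T-1}(a)-y_{T-1}(a^*)}$. ∎

**Proof of Theorem 1.** If $AB>T$, the exponent is positive and the bound is trivial. Otherwise (2) holds for the follower except with probability $2T^2(\delta/T)^4\le\delta$.

Assume (2), and suppose that the follower answers $a$ with $b\ne\mathcal F_{br}(a)$ in round $t$. The index of $b$ is then at least that of $\mathcal F_{br}(a)$, so

$$
\mu_f(a,\mathcal F_{br}(a))\le\hat\mu_{f,t}(a,b)+\beta_t(a,b)\le\mu_f(a,b)+2\beta_t(a,b).\tag{4}
$$

This forces $n_t(a,b)\le8L/\Delta_1^2$. Each action $a$ therefore receives at most $B(8L/\Delta_1^2+1)\le9BL/\Delta_1^2$ wrong replies.

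Apply Lemma 2 with $(\mathcal F,a^*,\Delta)=(\mathcal F_{br},a_{se},\Delta_2)$. We have $W\le9BL/\Delta_1^2$ and $z+1\le2L$, so $2W+z+1\le20BL/\Delta_1^2$. This is the stated bound, with total failure probability at most $2\delta$. ∎

### A.2 Proof for Proposition 1

**Part 1.** Give the leader two actions, with deterministic reward $1$ for $a_1$ and $0$ for $a_2$, whatever the reply. For the claim about $a_{se}$, give the follower two actions with rewards $1$ and $0$. For the claim about $a_{fm}$, give it one action and the leader's rewards. In both games all gaps equal $1$ and the desired action is $a_1$.

For an integer $k\ge2$, define $S$ and $\theta$ by

$$
\theta=\sqrt{S/k}=1+\sqrt{S/(k^2-\tfrac12)},
$$

and run UCBE with $S_0=S$. The index of $a_1$ exceeds $\theta$ until it has been played $k^2$ times, and is then below $\theta$. The index of $a_2$ exceeds $\theta$ until it has been played $k$ times, and then equals $\theta$. The play counts therefore reach exactly $(k^2,k)$, and the leader chooses $a_2$ in round $T=k^2+k+1$.

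Set $\delta=2BTe^{-S/(cB)}$, so that $S$ is the prescribed bonus for $(T,\delta)$. As $k\to\infty$ we have $S/k\to1$. Hence $T/S\to\infty$ and $\delta\to0$.

**Part 2.** We absorb the follower's errors into the leader's bonus, as in Kao et al. (2022). We may assume $AB\le T$, since otherwise the bound exceeds $T$. Use $\rho_t$ and $\mu$ from Lemma 2 with $\mathcal F=\mathcal F_{br}$.

The values $\rho_t-\mu(a)$ at successive plays of $a$, padded with zeros, are martingale differences lying in an interval of length $1$. By the Azuma–Hoeffding inequality, the first $n$ of them have average at most $\sqrt{2L/n}$ in absolute value, for all $a$ and $n\le T$, except with probability $2ATe^{-4L}\le\delta$.

Except with a further probability $\delta$, each action receives at most $M=9BL/\Delta_1^2$ wrong replies, as in Appendix A.1. Cleaning then changes an average of $n$ rewards by at most $\min\{1,M/n\}\le\sqrt{M/n}$. Since $(\sqrt{2L}+\sqrt M)^2\le S_0$, we obtain

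$$
|\hat\mu_{l,t}(a)-\mu(a)|\le\sqrt{S_0/n_t(a)}\qquad\text{for all }a\text{ and }t\le T.
$$

The argument of (4) now shows that each $a\ne a_{se}$ is played at most $4S_0/\Delta_2^2+1\le5S_0/\Delta_2^2$ times. ∎

## B Proofs for Section 5

### B.1 Proof for Theorem 2

Call a pair *uncertain* in round $t$ if its radius $\beta_t$ is at least $\varepsilon/4$.

**Lemma 3.** *Assume (2) for both players. If none of the pairs $(a,\mathcal F_t(a))$ is uncertain, then $\mathcal F_t=\mathcal F_{opt}$.*

*Proof.* At these pairs, every upper or lower confidence bound differs from the true mean by less than $\varepsilon/2$. Let $(a',b')$ be the target. For $a\ne a'$,

$$
\mu_l(a,\mathcal F_t(a))-\varepsilon/2<\min_b\underline\mu_t(a,b)\le\mu_l(a,\mathrm{wr}(a)).
$$

Since $\varepsilon\le\Delta_5$, this gives $\mathcal F_t(a)=\mathrm{wr}(a)$. Together with (3), it also gives $g(a',b')>-\varepsilon$.

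By (2), every pair of positive margin is admissible, including $(a_{fm},b_{fm})$. The choice of target thus gives $\mu_f(a',b')+\varepsilon/2>\mu_f^*$. Since $\varepsilon\le\Delta_4$, we get $\mu_f(a',b')\ge\mu_f^*$. As $g(a',b')>-\Delta_6$, the target must be $(a_{fm},b_{fm})$. ∎

**Proof of Theorem 2.** Put $K=ABL/\varepsilon^2$, and let $Y_t$ indicate that the pair played in round $t$ is uncertain. An uncertain pair has $n_t\le32L/\varepsilon^2$, so $\sum_tY_t\le33K$ always.

Apply Lemma 1 with $s=1$ and $z=L$, first to $-Y_t$ and then to $u_t(a)\mathbb I\{b_t\ne\mathcal F_{opt}(a)\}$ for each $a$. The latter variable lies in $[0,1]$ and has conditional mean $\gamma\,\mathbb I\{\mathcal F_t(a)\ne\mathcal F_{opt}(a)\}$. Except with probability $(A+1)e^{-L}\le\delta$, we obtain

$$
\sum_t\mathbb E_tY_t\le2\sum_tY_t+4L\le70K,\qquad W\le\tfrac32\gamma T_{f,w}+2L,
$$

where $W$ is defined as in Lemma 2 with $\mathcal F=\mathcal F_{opt}$.

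Except with probability $4ABTe^{-4L}\le\delta$, (2) holds for both players. Lemma 3 and $p_t\ge\gamma$ then give $\mathbb E_tY_t\ge\gamma$ whenever $\mathcal F_t\ne\mathcal F_{opt}$. Hence $\gamma T_{f,w}\le70K$, which is the first claim.

It follows that $W\le107K$ and $2W+\log(A/\delta)+1\le216K$. Lemma 2 with $(\mathcal F,a^*,\Delta)=(\mathcal F_{opt},a_{fm},\Delta_3)$ gives the second claim, at the cost of one more $\delta$. ∎

### B.2 Proof for Proposition 2

| Leader / Follower | $b_1$ | $b_2$ | $b_3$ |
|---|---|---|---|
| $a_1$ | (0.5, 1) | (0.52, 0.5) | (0, 0) |
| $a_2$ | (0.51, 0) | (1, 0.25) | (1, 0) |

*Table 2: Mean rewards $(\mu_l,\mu_f)$.*

All rewards in Table 2 are deterministic except the leader's at $(a_1,b_2)$, which is $1$ with probability $0.04$ and $1/2$ otherwise. Break ties toward the lower index. The best manipulation pair is $(a_1,b_2)$, and $\Delta_3=\varepsilon=0.01$.

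Let $m=\lceil8L\rceil$, where $L=\log(6T^4)$. Let $E$ be the event that the first $m$ samples of the leader's reward at $(a_1,b_2)$ all equal $1/2$. Since $0.96^8>e^{-1/3}$, for large $T$ we have

$$
\mathbb P(E)=0.96^m\ge0.96\,(6T^4)^{-1/3}>4\delta.
$$

On $E$, the pair $(a_1,b_2)$ is played at most $m$ times. To see this, suppose it has been played exactly $m$ times, so that its radius is at most $1/2$.

- It is not the target. The tie rule ensures that $(a_1,b_1)$ was played before it. Both pairs have $\hat\mu_{l,t}=1/2$, so they pass or fail the printed test together. The follower's upper confidence bound exceeds $1$ at $(a_1,b_1)$ and is at most $1$ at $(a_1,b_2)$.
- It is not the estimated worst reply, because $\underline\mu_t(a_1,b_2)\ge0>\underline\mu_t(a_1,b_3)$.

Finally, apply Lemma 1 with $s=1$ and $z=L$ to minus the indicator that the leader plays the first row. Except with probability $e^{-L}\le\delta$, that row is played at least $\alpha T/4-2L$ times. On $E$, all but $m$ of these plays receive a reply other than $b_2$. So with probability greater than $3\delta$,

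$$
T_{f,w}\ge\alpha T/4-2L-m=\Omega(T^{2/3}).\qquad∎
$$
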